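# Efficient Learning of Stochastic Multi-Tier Strictly $k$-Local Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns maximum entropy grammars over any number of hidden, overlapping tiers from random positive examples. It recovers the tiers and weights of a unique canonical grammar. Suppose the alphabet has $n$ symbols, constraints have length $k$, each symbol lies on at most $d$ tiers, and short words are not vanishingly rare. For fixed $k$ and $d$, the algorithm then needs $n^{O(k+\log d)}$ time and data. This exponent is optimal up to a constant factor for statistical query learners, and for all polynomial-time learners under the noisy XOR conjecture. As a consequence, categorical multi-tier languages can be identified exactly from polynomially many examples that include exceptions, although exceptionless data must be exponentially large even for two tiers.

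## 1 Introduction

This paper shows that the tiers of a stochastic phonotactic grammar can be provably and efficiently induced from positive examples. A *tier* is a subset of the alphabet, and a Tier-based Strictly $k$-Local (TSL$_k$) constraint refers to $k$ symbols that become adjacent when everything off the tier is deleted [12]. Our grammars attach real weights to such constraints on any number of tiers. The probability of a word decreases exponentially with its total weight, as in the maximum entropy model of Hayes and Wilson [11].

Natural languages call for both the weights and the multiple tiers. Finnish, for example, restricts consonant clusters locally and enforces harmony on a tier of vowels. It also tolerates disharmonic loans such as *olympia*. A learner must therefore separate the effects of several tiers, in data where disfavored sequences are rare but present.

For one tier and exceptionless data, the problem was solved by Jardine and Heinz for $k=2$ [14] and by Jardine and McMullin for every $k$ [15]. The latter paper closes by asking for a stochastic learner that can cope with noise. Later work gave categorical learners for several tiers [6, 19, 23] and empirically evaluated methods of tier induction [2, 10]. To our knowledge, no polynomial guarantee for recovering the tiers of a maximum entropy grammar was known, even for two tiers.

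We provide one with the Weighted Multi-Tier Inference Algorithm (WMTIA). Suppose each of the $n$ symbols lies on at most $d$ tiers, and every word $w$ has probability at least $\mu^{|w|+1}$. The algorithm finds all weights to within $\varepsilon$, and posits no false tier, from

$$(dkn/\mu)^{O(k+\log d)}\,\varepsilon^{-2}\log(2/\delta)$$

examples, with failure probability $\delta$. The exponent is only logarithmic in the number of interacting tiers, and we show that the logarithm is necessary.

The starting point is the observation of [15] that one tier can be read off factors of length $k+1$. We prove that a whole system of weighted tiers can be read off words of length $O(k+\log d)$, even when their effects cancel and probabilities are known only approximately. A secondary result is that the distribution uniquely determines a canonical set of tiers.

§2 fixes notation and the learning paradigm. §3 defines the grammars and proves the properties used in learning. §4 describes the algorithm, and §5 establishes its correctness and efficiency. §6 proves the lower bounds, and §7 concludes.

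## 2 Preliminaries

Let $\Sigma$ be an alphabet of $n\ge2$ symbols, $\lambda$ the empty string, and $\Sigma^{\le \ell}$ the set of strings of length at most $\ell$. For $T\subseteq\Sigma$, the string $w|_T$ results from erasing every symbol of $w$ outside $T$. For nonempty $u$, let $\#_u(w)$ be the number of occurrences of $u$ as a contiguous substring of $w$.

Fix $k\geq 2$ and boundary symbols $\rtimes,\ltimes\notin\Sigma$. The *$k$-factors* of $w$ are the length-$k$ substrings of $\rtimes w\ltimes$, counted with multiplicity. If $\rtimes w\ltimes$ is shorter than $k$, it is itself the only $k$-factor.

We write $\log$ for the binary logarithm and $B(t,s)=\sum_{i=0}^{s}\binom ti$, with $B(t,-1)=0$. The total variation distance between distributions is $\mathrm{TV}(P,Q)=\sum_w\max\{P(w)-Q(w),0\}$.

### 2.1 Learning Paradigm

The learner receives independent draws from an unknown distribution on $\Sigma^*$, as in [16]. The alphabet size is not treated as a constant, so enumerating the $2^n$ possible tiers is inefficient. Because the weight of a configuration cannot be estimated until it has been seen, the bounds depend on the following parameter.

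**Definition 1 (Smoothness).** A distribution $P$ is *$\mu$-smooth* if $P(w)\ge\mu^{|w|+1}$ for all $w\in\Sigma^*$.

Every distribution generated by our grammars is $\mu$-smooth for some $\mu>0$, and Lemma 4 bounds $\mu$ explicitly. Each also has a unique canonical grammar, by Lemma 3.

**Definition 2 (Identification to within $\varepsilon$).** A hypothesis *identifies* a canonical grammar *to within $\varepsilon$* if

1. each of its tiers is a tier of the target, and
2. each weight differs from the corresponding target weight by at most $\varepsilon$, where absent weights count as zero.

Such a hypothesis has exactly the target's tiers whenever every target tier carries a weight of magnitude greater than $\varepsilon$.

## 3 Stochastic Multi-Tier Languages

### 3.1 Categorical Multi-Tier Languages

A categorical multi-tier grammar consists of tiers $T_1,\dots,T_m$ and sets $R_1,\dots,R_m$ of forbidden $k$-factors. Its language contains $w$ iff, for every $i$, no $k$-factor of $w|_{T_i}$ lies in $R_i$. The case $m=1$ is TSL$_k$.

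A *characteristic sample* of a language, for a given learner, is a finite subset that forces the learner to succeed on every positive sample containing it [13]. For one tier and fixed $k$, small characteristic samples exist [15]. For two tiers they need not.

*Example 1.* Let $n=2t$ and $L=\{a_1,b_1\}\{a_2,b_2\}\cdots\{a_t,b_t\}$. This language is 2-local on the tier $\Sigma$. Given $w\in L$, add the tier of symbols absent from $w$ and forbid $\rtimes\ltimes$ on it. The resulting language is $L-\{w\}$.

Let $C$ and $C'$ be characteristic samples of $L$ and $L-\{w\}$ for the same learner. If $w\notin C$, then $C\cup C'$ is a sample of both languages, and the learner must return both. Hence $C$ contains all $2^{n/2}$ words of $L$. Uniform random sampling does not help, since a sample of $o(2^{n/2})$ words misses a given $w$ with probability $1-o(1)$.

### 3.2 Weighted Grammars and Known Results

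**Definition 3 (Weighted grammar).** A *weighted $k$-local grammar* consists of a real weight for each symbol, tiers $T_1,\dots,T_m$, and, for each $i$, a real weight for each $k$-factor over $T_i$. The *penalty* $H(w)$ is the sum of the weights of the symbols of $w$ and of the $k$-factors of each $w|_{T_i}$. If $Z=\sum_w e^{-H(w)}$ is finite, the grammar *generates* the distribution $P(w)=e^{-H(w)}/Z$. Its *overlap* is the largest number of tiers containing any one symbol.

Throughout, $d\ge1$ is an upper bound on the overlap. One may always take $d=m$.

When the tiers are supplied, fitting the weights is a convex problem. This is the setting of Hayes and Wilson [11] and, for locally normalized products of automata, of Shibata and Heinz [22]. Mayer [18] models gradience by making projection onto a tier probabilistic. Gouskova and Gallagher [10] come closest to our problem. They build the tiers of a maximum entropy grammar from local trigram constraints and evaluate the method by simulation.

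On the categorical side, Lambert [17] gives an online learner for one tier, and Swanson [23] learns the full multi-tier class for $k=2$. These learners assume that every example is grammatical.

### 3.3 Some Useful Properties of Tier Sums

Learning will reduce to recovering objects of the following kind from their values.

**Definition 4 (Tier sum).** A *tier sum* is a family $f=(f_T)_{T\subseteq\Sigma}$ of finitely supported functions $f_T:T^*\to\mathbb R$. Its value on $x\in\Sigma^*$ is

$$f(x)=\sum_T f_T(x|_T).$$

A set $T$ is *active* if $f_T\ne0$, and the *width* of $f$ is the number of active sets. The *degree* of an active $f_T$ is the greatest length of a string on which it is nonzero. The degree of $f$ is the largest of these. Put $\|f_T\|=\max_v|f_T(v)|$ and $\|f\|=\max_T\|f_T\|$.

For a string $z$, the *shift* $f^z$ has components $f^z_T(v)=f_T(z|_T\,v)$. Thus $f^z(x)=f(zx)$. Shifting creates no new active set and does not increase the degree.

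Given $M\ge1$ and $s\ge0$, let $q\ge0$ be the least integer with $2^{q+1}>M\,B(q+1,s)$, and put

$$\ell=q+s,\qquad K=2\,\bigl(4M(s+1)\bigr)^{q}.\tag{1}$$

Since $B(t,s)\le2^s(3/2)^t$, minimality gives $(4/3)^q\le M2^s$. Hence $q\le3(s+\log M)$. For $s=0$ we have $\ell=\lfloor\log M\rfloor$.

The first lemma says that tiers cannot conceal one another on all short strings. For $s=0$ it concerns sparse multilinear polynomials, where the exact version goes back to Roth and Benedek [20] and a stable version to Wigderson and Yehudayoff [24]. To make the dependence on $s$ and $\log M$ additive, we use Berlekamp's potential for searching with lies [3].

**Lemma 1.** *If $f$ has width at most $M$ and degree at most $s$, then $\|f\|\le K\max_{|x|\le\ell}|f(x)|$.*

*Proof.* Assume $\|f\|>0$. Call $f$ *dominated* if only one $T$ has $\|f_T\|>\|f\|/(2M)$. In that case choose $v\in T^{\le s}$ with $|f_T(v)|=\|f\|$. The other components contribute at most $\|f\|/2$ in magnitude to $f(v)$, so $|f(v)|\ge\|f\|/2$.

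If $f$ is not dominated, two distinct sets $T,T'$ have components of norm greater than $\|f\|/(2M)$. Name them so that there is a symbol $\sigma\in T-T'$, and consider

$$g=f^\sigma,\qquad h=f-f^\sigma .$$

We have $g_{T'}=f_{T'}$. Also $f_T(v)=\sum_{i=0}^{s}h_T(\sigma^iv)$, because the sum telescopes and $f_T(\sigma^{s+1}v)=0$. Therefore

$$\min\{\|g\|,\|h\|\}\ge\frac{\|f\|}{2M(s+1)}.\tag{2}$$

Define $\Phi_t(f)=\sum_{U\text{ active}}B(t,\deg f_U)$. For $t\ge1$ we claim that

$$\Phi_{t-1}(g)+\Phi_{t-1}(h)\le\Phi_t(f).\tag{3}$$

Let $U$ be active with degree $e$. If $\sigma\in U$, then $g_U$ is zero or has degree at most $e-1$, and $h_U$ has degree at most $e$. Their contribution to the left side is at most $B(t-1,e-1)+B(t-1,e)=B(t,e)$. If $\sigma\notin U$, then $g_U=f_U$ and $h_U=0$, and the contribution is $B(t-1,e)\le B(t,e)$. This proves (3).

Start with $t=q+1$. While $t\geq1$ and the current tier sum is not dominated, replace it by whichever of $g,h$ has the smaller $\Phi_{t-1}$, and decrease $t$. By (2), the tier sum always has an active set. If $q+1$ replacements occurred, (3) would give

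$$1\le\Phi_0\le2^{-q-1}M\,B(q+1,s)<1.$$

So a dominated $f'$ is reached after $j\le q$ replacements. For some $v$ with $|v|\le s$, we then have $|f'(v)|\ge\frac12\|f\|(2M(s+1))^{-j}$. Finally, $f'(v)$ is a signed sum of at most $2^j$ values of $f$ on strings of length at most $j+s$. One of these has magnitude at least $\|f\|/K$. $\square$

By duality, each active set can be separated from all the others with short shifts.

**Lemma 2.** *Let $f$ be as in Lemma 1 and let $T$ be active. There are reals $\alpha_z$, for $z\in\Sigma^{\le\ell}$, such that $\sum_z|\alpha_z|\le K/\|f_T\|$ and the tier sum $g=\sum_z\alpha_zf^z$ satisfies $g_T(\lambda)=1$ and $g_U=0$ for all $U\ne T$.*

*Proof.* Consider vectors with one coordinate $(T,\lambda)$, and a coordinate $(U,v)$ for each active $U\ne T$ and $v\in U^{\le s}$. Let $p_z$ list the corresponding entries of $f^z$, let $e$ be the unit vector at $(T,\lambda)$, and put $c=K/\|f_T\|$. We must show that $e$ lies in the convex hull of the vectors $\pm cp_z$.

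If it does not, a separating hyperplane gives a vector $y$ with $c\,|\langle y,p_z\rangle|<y_{T,\lambda}$ for all $z\in\Sigma^{\le\ell}$. Define a tier sum $h$ on the active sets of $f$ by

$$h_T=y_{T,\lambda}f_T,\qquad h_U(u)=\sum_v y_{U,v}f_U(uv)\quad(U\neq T).$$

It has width at most $M$ and degree at most $s$, and $h(z)=\langle y,p_z\rangle$. Lemma 1 yields

$$y_{T,\lambda}\|f_T\|\le\|h\|<Ky_{T,\lambda}/c=y_{T,\lambda}\|f_T\|,$$

a contradiction. $\square$

### 3.4 Canonical Grammars

Weight can be moved between overlapping $k$-factors without changing any probability. The following form removes this freedom.

**Definition 5 (Canonical grammar).** A *canonical grammar* has a weight $\theta(a)$ for each $a\in\Sigma$, and a weight $\theta(T,u)$ for each $T\subseteq\Sigma$ and $u\in T^*$ with $2\le|u|\le k$. Its penalty is

$$H(w)=\sum_a\theta(a)\,\#_a(w)+\sum_{T,u}\theta(T,u)\,\#_u(w|_T).$$

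Its *tiers* are the sets $T$ with some $\theta(T,u)\ne0$. Only these sets are stored.

A canonical grammar can be rewritten as in Definition 3 on the same tiers. Charge each occurrence of $u$ to the $k$-factor that starts at the same position or, if there is none, to the last $k$-factor.

For $a,b\in\Sigma$, define the tier sum $f^{ab}$ by $f^{ab}_T(v)=\theta(T,avb)$ if $a,b\in T$ and $|v|\le k-2$, and by zero otherwise. Here the superscript names a pair of symbols, not a shift. The width of $f^{ab}$ is at most the overlap.

**Lemma 3.** *A distribution $P$ generated by a weighted $k$-local grammar has exactly one canonical grammar. Its tiers occur among the tiers of every weighted $k$-local grammar for $P$. Moreover,*

$$\theta(a)=\ln\frac{P(\lambda)}{P(a)},\qquad f^{ab}(x)=\ln\frac{P(ax)\,P(xb)}{P(axb)\,P(x)}.\tag{4}$$

*Proof.* For a real function $h$ on strings, put

$$\partial h(a)=h(a)-h(\lambda),\qquad\partial h(axb)=h(axb)-h(ax)-h(xb)+h(x).$$

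By induction on length, $h$ is determined by $h(\lambda)$ and $\partial h$. By inclusion and exclusion, $\partial\#_u(w)$ is $1$ if $w=u$ and $0$ otherwise. Hence

$$h=h(\lambda)+\sum_{u\ne\lambda}\partial h(u)\,\#_u.\tag{5}$$

Take any grammar for $P$. For $v\in T_i^*$, let $h_i(v)$ be the total weight that tier $i$ assigns to the $k$-factors of $v$. If $|v|\ge k-1$, then $h_i(av)-h_i(v)$ depends only on $a$ and the first $k-1$ symbols of $v$. Thus $\partial h_i(avb)=0$, and (5) involves only strings $u$ of length at most $k$.

Substitute these expansions into the penalty. The constants cancel on normalization, and the terms with $|u|=1$ merge with the symbol weights. The result is a canonical grammar whose tiers are among the $T_i$.

Now apply $\partial$ to a canonical penalty $H$. Clearly $\partial H(a)=\theta(a)$. A tier that omits $a$ or $b$ contributes nothing to $\partial H(axb)$, since its four terms cancel in pairs. A tier $T$ containing both contributes $f^{ab}_T(x|_T)$. This proves (4).

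So $P$ determines every $\theta(a)$ and all values of every $f^{ab}$. Lemma 1, applied to the difference of two tier sums with the same values, shows that it also determines their components. $\square$

Equation (4) is an analogue for strings of the canonical parameterization of factor graphs used in [1]. With Lemma 1, it shows that grammars of overlap at most $d$ are distinguished by words of length $O(k+\log d)$. For $k=2$, length $\lfloor\log d\rfloor+3$ suffices.

*Example 2.* Let $k=2$ and $\Sigma=\{a,c_1,\dots,c_t\}$. For every $J\subseteq\{c_1,\dots,c_t\}$, put $\theta(\{a\}\cup J,aa)=(-1)^{|J|}$. Then $f^{aa}(x)$ is $1$ if $x$ contains every $c_i$ and no $a$, and is $0$ otherwise. These $2^t$ tiers have no effect on the penalty of any word shorter than $t+2$.

Finally, we bound the smoothness parameter.

**Lemma 4.** *Suppose the canonical grammar of $P$ has at most $m$ tiers, overlap at most $d$, and weights of magnitude at most $W$. Then $P$ is $\mu$-smooth for $1/\mu=\max\{Z,e^{dkW}\}$. If the mean word length is $\nu$, then $Z\le(4\nu+2)e^{mk^2W}$.*

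*Proof.* At most $1+d(k-1)\le dk$ weighted occurrences begin at any position. So $H(w)\le dkW|w|$, which gives the first claim.

At most $mk^2$ weighted occurrences cross a given cut, so $H(xy)\le H(x)+H(y)+C$ with $C=mk^2W$. Put $Z_t=\sum_{|w|=t}e^{-H(w)}$. Then $Z\ge Z_{jt}\ge(e^{-C}Z_t)^j$ for every $j\geq1$, which forces $Z_t\le e^C$. By Markov's inequality, lengths up to $2\nu$ account for at least half of $Z$. $\square$

For fixed $m$ and $k$, then, $1/\mu$ is polynomial in $n$ and $\nu$ whenever the weights are $O(\log n)$.

## 4 The Weighted Multi-Tier Inference Algorithm

By (4), word frequencies provide an estimate $\tilde f$ of the values of each $f^{ab}$. The task is to find its active sets among $2^n$ candidates. Lemma 2 suggests a criterion: a set is active when some combination of shifts is a nonzero tier sum on that set alone.

We express this criterion as a linear program, in the spirit of subspace methods for frequency estimation [21]. We then grow the candidates one symbol at a time, as is done in population recovery [7]. The shifts always range over the whole alphabet, so a tier is not lost when its effects cancel on the symbols considered so far.

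Let $0<\varepsilon\le1$ be rational. Take $s=k-2$ and $M=d+1$ in (1), and put $\tau=\varepsilon/(5dK^3)$.

**Definition 6 (Tier test).** For $A\subseteq\Gamma\subseteq\Sigma$, the set $A$ *passes on* $\Gamma$ if there are reals $\alpha_z$, for $z\in\Sigma^{\le\ell}$, and a function $h:A^*\to\mathbb R$ vanishing outside $A^{\le s}$, such that

$$h(\lambda)=1,\qquad\sum_z|\alpha_z|\le\frac1{3K\tau},\qquad\Bigl|\sum_z\alpha_z\tilde f(zy)-h(y|_A)\Bigr|\le\frac1{3K}\quad\text{for all }y\in\Gamma^{\le\ell}.$$

Write $\Sigma=\{\sigma_1,\dots,\sigma_n\}$ and $\Gamma_j=\{\sigma_1,\dots,\sigma_j\}$.

> **Data:** a sample $I$ of words, and parameters $k,d,\varepsilon$
>
> **Result:** a canonical grammar $\hat\theta$
>
> 1. For each $w\in\Sigma^{\le2\ell+2}$, find its relative frequency $\tilde P(w)$ in $I$. Fail if it is zero. Otherwise compute $E(w)=\ln\tilde P(w)$ to within $\tau/8$.
> 2. Set $\hat\theta(a)=E(\lambda)-E(a)$ for each $a\in\Sigma$.
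> 3. **foreach** pair $a,b\in\Sigma$ **do**
>    - Set $\tilde f(x)=E(ax)+E(xb)-E(axb)-E(x)$ for $|x|\le2\ell$.
>    - Initialize $\mathcal C$ to $\{\emptyset\}$.
>    - **for** $j=1,\dots,n$: replace $\mathcal C$ by those sets $A$ and $A\cup\{\sigma_j\}$, with $A\in\mathcal C$, that pass on $\Gamma_j$. Fail if more than $d$ pass.
>    - Among tier sums of degree at most $s$ with active sets in $\mathcal C$, find $\hat f$ minimizing $\max_{|x|\le\ell}|\hat f(x)-\tilde f(x)|$.
>    - Set $\hat\theta(T,avb)=\hat f_T(v)$ for each $T\in\mathcal C$ containing $a,b$ and each $v\in T^{\le s}$.
>
> **Algorithm 1:** The Weighted Multi-Tier Inference Algorithm

*Example 3.* Let $k=2$, $\Sigma=\{a,b,c\}$ and $T=\{a,b\}$. Suppose $\theta(T,ab)=1$ and $\theta(\Sigma,ab)=-1$, so that $ab$ on the tier $T$ is penalized unless the two symbols are adjacent in the word. Then $f=f^{ab}$ has value $1$ on $c,cc,ccc,\dots$ and $0$ elsewhere.

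The function $y\mapsto f(cy)$ is $1$ when $y|_T=\lambda$ and $0$ otherwise, so $T$ passes on $\Sigma$. The function $y\mapsto f(cy)-f(y)$ is $1$ when $y=\lambda$ and $0$ otherwise, so $\Sigma$ passes too. Both tiers are found, although their effects cancel on the word $ab$.

The algorithm succeeds on every sample of the following kind.

**Definition 7 (Representative sample).** A sample is *representative* of $P$ if $|\tilde P(w)/P(w)-1|\le\tau/16$ for all $w\in\Sigma^{\le2\ell+2}$.

On a representative sample, $|E(w)-\ln P(w)|\le\tau/4$. By (4), the symbol weights are then correct to within $\tau$, and for each pair $a,b$,

$$|\tilde f(x)-f^{ab}(x)|\le\tau\qquad(|x|\le2\ell).\tag{6}$$

## 5 Identification in Polynomial Time and Data

We first bound the time and data, and then prove that the tiers and weights are correct.

**Lemma 5.** *On a sample of $S$ words, the WMTIA runs in time polynomial in $S$, $n^\ell$, $d$ and the bit length of $\tau$.*

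*Proof.* Step 1 reads at most $2\ell+3$ symbols of each word. For each of the $n^2$ pairs, there are at most $2dn$ tier tests and one minimization. Each is a linear program with $d\,n^{O(\ell)}$ variables and constraints and coefficients of polynomial bit length. $\square$

**Lemma 6.** *If $P$ is $\mu$-smooth, a sample of size $S\ge768\,\tau^{-2}\mu^{-2\ell-3}\ln\bigl(2(n+1)^{2\ell+2}/\delta\bigr)$ is representative with probability at least $1-\delta$.*

*Proof.* Definition 7 concerns at most $(n+1)^{2\ell+2}$ words, each of probability at least $\mu^{2\ell+3}$. By the multiplicative Chernoff bound, a given word violates the condition with probability at most $2\exp(-S\mu^{2\ell+3}\tau^2/768)$. A union bound completes the proof. $\square$

In the next two lemmas, $f$ is any tier sum of width at most $d$ and degree at most $s$, and $|\tilde f-f|\le\tau$ on $\Sigma^{\le2\ell}$. Put $\gamma=3K^2\tau$.

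**Lemma 7.** *The loop over $j$ does not fail. When it ends, $\mathcal C$ contains only active sets of $f$, and it contains every $T$ with $\|f_T\|\ge\gamma$.*

*Proof.* By the bound on $\sum_z|\alpha_z|$, exchanging $\tilde f$ and $f$ in Definition 6 changes the sum by at most $1/(3K)$.

First let $\|f_T\|\ge\gamma$ and $A=T\cap\Gamma$. Take $\alpha$ and $g$ from Lemma 2, so that $\sum_z|\alpha_z|\le K/\gamma=1/(3K\tau)$. Let $h$ be the restriction of $g_T$ to $A^*$. Then $h(\lambda)=1$, and for $y\in\Gamma^*$,

$$\sum_z\alpha_zf(zy)=g_T(y|_T)=h(y|_A).$$

Thus $A$ passes on $\Gamma$. By induction, $T\cap\Gamma_j\in\mathcal C$ after round $j$.

Conversely, suppose $A$ passes on $\Gamma$ with witnesses $\alpha,h$, but $A\ne T\cap\Gamma$ for every active $T$. On $\Gamma^*$, the function

$$y\longmapsto\sum_z\alpha_zf(zy)-h(y|_A)$$

is the value of a tier sum over $\Gamma$. Its active sets are among $A$ and the sets $T\cap\Gamma$, so it has width at most $d+1$ and degree at most $s$. Its component on $A$ is $-h$, of norm at least $1$. Yet its values on $\Gamma^{\le\ell}$ have magnitude at most $2/(3K)$. This contradicts Lemma 1.

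Every passing set is therefore of the form $T\cap\Gamma$ with $T$ active. At most $d$ sets pass in each round, and those that pass on $\Gamma_n=\Sigma$ are active. $\square$

No test uses numerical estimates from an earlier round. Errors therefore do not accumulate, and no gap between zero and nonzero weights is needed.

**Lemma 8.** *The fitted tier sum satisfies $\|\hat f-f\|\le\varepsilon$.*

*Proof.* By Lemma 7, deleting the components of $f$ outside $\mathcal C$ changes each value by at most $d\gamma$. The minimum attained by $\hat f$ is therefore at most $\tau+d\gamma$. Hence $|\hat f-f|\le2\tau+d\gamma\le5dK^2\tau$ on $\Sigma^{\le\ell}$.

Every member of $\mathcal C$ is active in $f$, so $\hat f-f$ has width at most $d$. Lemma 1 gives $\|\hat f-f\|\le5dK^3\tau=\varepsilon$. $\square$

**Theorem 1.** *Let $P$ be a $\mu$-smooth distribution generated by a weighted $k$-local grammar with any number of tiers and overlap at most $d$. From*

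$$S=(dkn/\mu)^{O(k+\log d)}\,\varepsilon^{-2}\log(2/\delta)$$

*examples, and in time polynomial in this bound, the WMTIA identifies the canonical grammar of $P$ to within $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* By Lemma 3, the canonical grammar has overlap at most $d$. On a representative sample, (6) lets us apply Lemmas 7 and 8 to every $f^{ab}$. They give the two conditions of Definition 2. The bounds follow from Lemmas 5 and 6, since $\ell=O(k+\log d)$ and $K=(dk)^{O(k+\log d)}$. $\square$

The distribution itself is learned as well, including on words far longer than those the algorithm inspects.

**Corollary 1.** *Suppose $\hat\theta$ identifies the canonical grammar of $P$ to within $\varepsilon$. Adding $dk\varepsilon$ to each symbol weight gives a grammar that generates a distribution $Q$ with $\mathrm{TV}(P,Q)\le2dk\varepsilon\nu$, where $\nu$ is the mean word length under $P$.*

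*Proof.* Counting occurrences as in Lemma 4, the adjusted penalty $H'$ satisfies $H(w)\le H'(w)\le H(w)+2dk\varepsilon|w|$. Its normalizer is at most $Z$, so $Q(w)\ge P(w)(1-2dk\varepsilon|w|)$. Sum over $w$. $\square$

Next, take a categorical grammar with $m\geq1$ tiers, and let $V(w)$ count the occurrences of forbidden factors in $w$ over all tiers. For a known $0<\eta\le\frac12$, say that data have *exceptions at rate $\eta$* if they are drawn from $P(w)\propto(2n)^{-|w|}\eta^{V(w)}$.

**Corollary 2.** *From data with exceptions at rate $\eta$, the function $V-V(\lambda)$ can be recovered exactly, with probability at least $1-\delta$, in time polynomial in $(mkn/\eta^m)^{k+\log m}$ and $\log(2/\delta)$.*

*Proof.* The normalizer is at most $2$ and $V(w)\le m(|w|+1)$, so $P$ is $\eta^m/(2n)$-smooth. By (5), the numbers $\theta(T,u)$ and $\theta(a)-\ln2n$ are integer multiples of $\ln(1/\eta)$. Apply Theorem 1 with $\varepsilon=1/4$ and round. $\square$

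The categorical language, if nonempty, is the set on which this function is smallest. It is thus identified exactly, and any one grammatical word fixes the threshold for testing membership. In particular, the languages of Example 1 need exponentially many clean examples, but only $\mathrm{poly}(n/\eta)$ examples with exceptions.

The method also covers locally normalized models of the kind studied in [22]. A *left-to-right model* on tiers $T_1,\dots,T_m$ has a score $F_b(x)$ for each $b\in\Sigma$. The score is a constant plus, for each $i$, a function of the last $k-1$ symbols of $x|_{T_i}$ (or all of them, if there are fewer). After producing $x$, the model either stops or emits a symbol, and $F_b(x)$ is the log-odds of emitting $b$ against stopping.

**Corollary 3.** *A left-to-right model of overlap at most $d$, in which every emission and stopping probability is at least $\mu$, can be learned to total variation distance $2mk\varepsilon/\mu$ within the bounds of Theorem 1. The hypothesis uses only tiers of the target.*

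*Proof.* We have $F_b(x)=\ln\bigl(\Pr[w\text{ begins with }xb]/\Pr[w=x]\bigr)$. Both events have probability at least $\mu^{|x|+1}$, so $F_b$ can be estimated on short strings as in Lemma 6.

Prefixing $a$ to $x$ affects the score on a tier $T$ only if $a\in T$ and $x|_T$ has length at most $k-2$. Thus $x\mapsto F_b(ax)-F_b(x)$ is the value of a tier sum $g^{ab}$ of width at most $d$ and degree at most $k-2$. Lemmas 7 and 8 recover it to within $\varepsilon$. Telescoping gives

$$F_b(x)=F_b(\lambda)+\sum_T\ \sum_{av\text{ a suffix of }x|_T,\ |v|\le k-2}g^{ab}_T(v).$$

This expression has at most $mk$ terms, so substituting the estimates gives a left-to-right model with scores correct to within $mk\varepsilon$. Its next-step distributions are within $2mk\varepsilon$ of the target's. Couple the two models step by step. The target takes at most $1/\mu$ steps in expectation, which gives the bound. $\square$

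## 6 Optimality of the Exponent

Fix $k$ and $d$, and consider $1/(2n)$-smooth targets of mean length $1$. Say that a learner *succeeds* if, on every such target, it comes within total variation distance $n^{-2}$ with probability at least $9/10$. By Corollary 1, $n^{O(k+\log d)}$ time and data suffice.

The term $k$ is necessary by the usual sample bound for learning a distribution on a finite set. On the single tier $\Sigma$, the factors $\rtimes w\ltimes$ freely set the relative probabilities of the $n^{k-2}$ words of length $k-2$. We now show that the term $\log d$ is also necessary, already for $k=2$. The same logarithmic exponent governs mixtures of subcubes [5], where the components are added as probabilities rather than as penalties.

Fix $r\ge1$ and let $N$ grow. A *literal* is a pair $(i,e)$ with $1\le i\le N$ and $e=\pm1$. Given a secret $\xi\in\{\pm1\}^N$, its *sign* is $e\xi_i$. Let $\Sigma$ consist of $r$ disjoint copies of the literals, called *blocks*, so that $n=2rN$. Block $j$ splits by sign into $\Sigma_j^+$ and $\Sigma_j^-$.

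Let $\chi_A(w)$ be $1$ if $w|_A=\lambda$ and $0$ otherwise, and define

$$F_\xi=\prod_{j=1}^r\bigl(\chi_{\Sigma_j^-}-\chi_{\Sigma_j^+}\bigr),\qquad P_0(w)=\tfrac12(2n)^{-|w|},\qquad P_\xi=P_0\cdot(1+F_\xi/N).$$

Call a set of positions in $w$ *odd* if it contains an odd number of positions from each block.

**Lemma 9.** *The following hold for $N\ge2$.*

1. *If $w$ misses a block, then $F_\xi(w)=0$. Otherwise $F_\xi(w)$ is the average, over odd sets $J$, of the product of the signs at the positions in $J$.*
2. *$P_0$ and $P_\xi$ are $1/(2n)$-smooth, have mean length $1$, and are generated by weighted 2-local grammars with at most $3^r$ tiers.*
3. *$\sum_{|w|=r}|P_\xi(w)-P_0(w)|=c_r/N$, where $c_r=2^{-r-1}r!/r^r$.*

*Proof.* If block $j$ contributes signs $s_1,\dots,s_t$, its factor in $F_\xi$ is $\prod_i\frac{1+s_i}2-\prod_i\frac{1-s_i}2$. This is zero for $t=0$. For $t\ge1$ it expands to the average of the products over subsets of odd size. This proves (1).

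Negating every literal in block $1$ preserves $P_0$ and negates $F_\xi$. Hence $P_\xi$ is a distribution with the same length distribution as $P_0$. Smoothness follows from $P_\xi\ge P_0/2$.

Since $F_\xi\in\{0,\pm1\}$, the function $\ln(1+F_\xi/N)$ is a linear combination of $F_\xi$ and $F_\xi^2$. As $\chi_A\chi_{A'}=\chi_{A\cup A'}$, it is a combination of the $3^r$ functions $\chi_T$ in which $T$ meets each block in $\Sigma_j^+$, in $\Sigma_j^-$, or in the whole block. Each $\chi_T$ counts the factor $\rtimes\ltimes$ on the tier $T$. This proves (2).

For (3), a word of length $r$ has $|F_\xi|=1$ exactly when it meets every block. $\square$

A *statistical query* learner sees no examples. It asks for expectations of functions $\psi:\Sigma^*\to[-1,1]$ and receives them to within a given tolerance. Our bound for these learners is unconditional and uses the pairwise correlation method of [8].

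For general learners we need a hardness assumption. Let $X_t(\beta)$ be the distribution on $t$-tuples of literals whose density, relative to uniform, is $1+\beta\cdot(\text{product of the signs})$.

**Noisy XOR conjecture.** For each fixed $\kappa\ge3$ and uniformly random $\xi$, no $\mathrm{poly}(N)$-time algorithm distinguishes $N^{\kappa/3}$ draws from $X_\kappa(1/2)$ from uniform draws with constant advantage.

This is a weak form of a standard conjecture, which places the threshold near $N^{\kappa/2}$ (see [4, 9]). In part (2) below, the hypothesis $Q$ may have any representation from which the ratios $Q(w)/Q(\lambda)$ can be efficiently approximated.

**Theorem 2.** *Fix $r$, and consider targets generated by weighted 2-local grammars with at most $d=3^r$ tiers.*

1. *A successful statistical query learner with tolerance $2N^{-r/8}=n^{-\Omega(\log d)}$ makes $\exp(\Omega(\sqrt n))$ queries.*
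2. *If $64$ divides $r$ and the noisy XOR conjecture holds, no polynomial-time learner succeeds from $n^{r/64}=n^{\Omega(\log d)}$ examples.*

*Proof.* (1) Write $\mathbb E_0$ for expectation under $P_0$. Condition on the length of a word and on the block of each position. A product of $\xi$-signs over $J$ and a product of $\xi'$-signs over $J'$ have correlation zero if $J\ne J'$, and $(\langle\xi,\xi'\rangle/N)^{|J|}$ if $J=J'$. Odd sets have size at least $r$, so Lemma 9 gives

$$|\mathbb E_0F_\xi F_{\xi'}|\le|\langle\xi,\xi'\rangle/N|^r.$$

By Hoeffding's inequality, there is a set $\Xi$ of $\exp(\Omega(\sqrt N))$ secrets whose pairwise inner products have magnitude at most $N^{3/4}$. Suppose a query $\psi$ has $|\mathbb E_0\psi F_\xi|>2N^{-r/8}$ for $t$ members of $\Xi$. Applying Cauchy–Schwarz to the suitably signed sum of these $F_\xi$ gives $4t^2N^{-r/4}\le t+t^2N^{-r/4}$. Hence $t\le N^{r/4}$.

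The answer $\mathbb E_0\psi$ is thus valid for all but $N^{r/4}$ of the targets $P_\xi$. With $o(|\Xi|N^{-r/4})$ queries, the learner behaves on a random $P_\xi$ as it does on $P_0$, except with probability $o(1)$. By Lemma 9(3), no hypothesis is within $n^{-2}$ of both when $N$ is large.

(2) Put $\kappa=r/8$. We are given tuples drawn either from $X_\kappa(1/2)$ or uniformly, and we convert them into words drawn from $P_\xi$ or $P_0$ respectively. Since $\kappa$ is even, negating $\xi$ leaves $X_\kappa(1/2)$ unchanged. We may therefore assume $\xi_1=1$.

We first generate a draw from $X_t(1/N)$ for any $t$ with $r\le t\le\kappa\lfloor\log N\rfloor$. Let $j=\lceil t/\kappa\rceil$, so that $8\le j\le\log N$. Since $j\kappa-t<\kappa\le j\kappa/8$, we can write $t=t_1+\dots+t_j$ with integers $7\kappa/8\le t_i\le\kappa$.

For each $i$, wait for a tuple whose last $\kappa-t_i$ literals all equal $(1,+1)$, and delete those literals. This takes at most $(2N)^{\kappa/8}$ tuples in expectation and yields a draw from $X_{t_i}(1/2)$. Choose a uniformly random even-sized subset of the $j$ pieces, negate the first literal of each chosen piece, and concatenate.

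When the product of the $j$ densities is averaged over this choice, only the empty term and the full term survive. The result is a draw from $X_t(2^{-j})$. Keep it with probability $2^j/N$, and otherwise replace it by a uniform tuple. This gives $X_t(1/N)$.

To generate a word, draw its length and its blocks as under $P_0$. If a block is missing, fill all positions uniformly. Otherwise choose a uniformly random odd set $J$, fill it from $X_{|J|}(1/N)$, and fill the other positions uniformly. By Lemma 9(1), the word has distribution $P_\xi$. If the input tuples are uniform, it has distribution $P_0$.

We need $n^{r/64}=O(N^{\kappa/8})$ words. With probability $1-o(1)$, none is longer than $\kappa\lfloor\log N\rfloor$. The expected number of tuples used is $O(N^{\kappa/4}\log N)$, so $N^{\kappa/3}$ tuples suffice with probability $1-o(1)$.

Run the learner on these words to obtain $Q$, and approximate

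$$\Delta=\sum_{|w|=r}\bigl|Q(w)/Q(\lambda)-2P_0(w)\bigr|$$

in polynomial time. Both possible targets give $\lambda$ probability $1/2$. When the learner succeeds, $\Delta=O(n^{-2})$ for the target $P_0$, whereas $\Delta\ge2c_r/N-O(n^{-2})$ for the target $P_\xi$. This distinguishes the two inputs with advantage $4/5-o(1)$, contrary to the conjecture. $\square$

## 7 Discussion and Conclusion

We have shown that the tiers of a maximum entropy phonotactic grammar are determined by its distribution, and that they can be recovered from positive examples with time and data exponent $O(k+\log d)$. The exponent is optimal up to a constant factor, in the two senses of Theorem 2. This supplies a stochastic learner of the kind requested in [15], and it applies to arbitrary systems of tiers.

The results also change the role of exceptions. By Example 1, an inviolable constraint on one tier can make the evidence for a second tier exponentially scarce. Once constraints can be violated at a cost, the evidence for every tier appears in short words.

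Three limitations remain. First, the weights must be finite, and the bounds deteriorate as they grow. Example 1 rules out efficient exact identification with inviolable constraints, but we do not settle approximate learning in that case. Second, the WMTIA relies on short words, or on short prefixes in Corollary 3. A learner that pooled evidence from all positions could use data far more economically. Third, our worst-case sample sizes greatly exceed a natural lexicon. The hard targets of §6 depend on exact cancellation among many tiers, so much better bounds may hold for tiers defined by phonological features.
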